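# Modified Search Directions in Interior Point Methods — A Sharp Perturbation Bound for Arbitrary Real Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point method may save work by replacing the diagonal matrix $\Theta$ in its normal equations with a nearby matrix that suits an old factorization. In this article we ask how far this can move the search direction at a primal feasible iterate, uniformly in $\Theta$. The standard estimate contains the product of two Stewart–Todd constants. We prove that one is enough. For every real matrix $A$ of full row rank, the scaled pseudoinverse $(A\Theta A^T)^{-1}A\Theta$ is Lipschitz in the logarithms of the weights, measured in the $\ell_3$ norm, with a constant at most 18 times the supremum of its norm. If $A$ has $m$ rows and the maximum norm is used instead, 18 may be replaced by $26m^{1/3}$. The exponents $3$ and $1/3$ are optimal in the worst case. The proof uses the real field in an essential way: for complex matrices the sharp order is $m^{1/2}$.

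## 1. Introduction

Most of the effort of an interior point method for the linear program

$$\begin{array}{ll}\min & c^Tx\\ \text{s.t.} & Ax=b,\quad x\ge 0,\end{array}\tag{1}$$

where $A\in\mathbb R^{m\times n}$, goes into weighted least squares problems. Let $(x,y,z)$ be an iterate with $x,z>0$ and $Ax=b$, and let $\mu$ be the barrier parameter. Put $\Theta=Z^{-1}X$, $r_d=c-A^Ty-z$, and $\psi=r_d+Ze-\mu X^{-1}e$. The Newton direction is given by

$$(A\Theta A^T)\Delta y=A\Theta\psi,\qquad \Delta x=\Theta(A^T\Delta y-\psi),\qquad \Delta z=r_d-A^T\Delta y.\tag{2}$$

Karmarkar [9] observed that approximate weights allow a factorization to be updated instead of recomputed. Wang [15] developed this idea for the final iterations of a primal-dual method. Given a factorization of $A\hat\Theta A^T$, he chooses a scalar $\kappa$ and an index set $B_1$, and replaces $\Theta_{ii}$ by $\kappa\hat\Theta_{ii}$ for $i\in B_1$, so that preconditioned conjugate gradients converges faster. Using the resulting matrix $\overline\Theta$ in (2), with $\psi$ unchanged, gives a *modified search direction* $(\Delta\overline x,\Delta\overline y,\Delta\overline z)$.

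Near a solution $\Theta$ is very ill-conditioned, so an error bound for this direction should not depend on the condition number of $\Theta$. Define

$$G(\Theta)=(A\Theta A^T)^{-1}A\Theta,\qquad \Pi(\Theta)=A^TG(\Theta).$$

The suprema $\Lambda_1(A)$ of $\|G(\Theta)\|$ and $\Lambda_2(A)$ of $\|\Pi(\Theta)\|$ over all positive diagonal $\Theta$ are finite [5, 13, 14]. Wang [15, Theorem 14] derives

$$\|\Delta\overline y-\Delta y\|\le \Lambda_1(A)\,(\Lambda_2(A)+1)\,\|\psi\|\,\|\overline\Theta^{-1}(\overline\Theta-\Theta)\|.\tag{3}$$

The factor $\Lambda_1(A)\|\psi\|$ is natural, since it is the uniform bound on $\Delta y$ itself. The additional factor $\Lambda_2(A)+1$, however, can be arbitrarily large even when $m=1$ and $n=2$. This raises a question: measured against $\Lambda_1(A)\|\psi\|$ alone, by how much can a relative error in the weights be amplified?

We show that the worst-case amplification has order $m^{1/3}$. With $\ell_i=\ln(\overline\Theta_{ii}/\Theta_{ii})$, every real matrix of full row rank satisfies

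$$\|\Delta\overline y-\Delta y\|\le \Lambda_1(A)\,\|\psi\|\,\min\{18\|\ell\|_3,\ 26\,m^{1/3}\|\ell\|_\infty\}.\tag{4}$$

The first bound contains no dimension. It fails, for any absolute constant, if $\|\ell\|_3$ is replaced by $\|\ell\|_p$ with $p>3$. Both bounds come from a local inequality: the $\ell_{3/2}$ norm of the logarithmic gradient of any linear functional of $\Delta y$ is at most nine times its oscillation as each weight varies by a relative amount of up to $3/16$.

We now review related work. The constants $\Lambda_1$ and $\Lambda_2$ were studied further by O'Leary [12], Forsgren [7], and Wei [16]. Ekbatani, Natura, and Végh [6] survey the role of such constants in linear programming. Anstreicher [1] combined approximate weights with conjugate gradients to improve the complexity of path following. Dikin [5] and Ben-Tal and Teboulle [2] expressed a weighted least squares solution as a convex combination of basic solutions. Comparing the coefficients of two such combinations gives an amplification factor of order $m$. Related entrywise perturbation results are due to O'Cinneide [11] for Markov chains and to Guha [8, §7.4] for resistor networks.

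A routine variance computation improves the factor $m$ to $m^{1/2}$. That argument is valid for complex matrices too, and we show that $m^{1/2}$ is sharp for them. A proof of (4) must therefore distinguish the two fields. The exponent $1/3$ was suggested to us by the work of Braverman, Garg, and Zamir [3] on detecting the bias of a coin with a branching program, and our lower bound uses a random walk counter of a kind familiar from that problem. The upper bound needs a different method, because a general matrix $A$ has no ordering of its columns in time, no positivity, and no maximum principle.

Section 2 proves the local inequality. In § 3 we deduce the error bounds for the modified search directions. Section 4 shows that the bounds are sharp, and treats complex matrices and matrices in general position. Section 5 contains concluding remarks.

### 1.1. Assumptions and Notations

We assume that

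(A1) $A$ is an $m\times n$ matrix of full row rank with $n>m\ge1$, and is real unless stated otherwise;

(A2) whenever search directions are discussed, the iterate satisfies $Ax=b$.

Dual feasibility is not required. Without (A2), $\Delta y$ contains the term $(A\Theta A^T)^{-1}(b-Ax)$, which is not bounded uniformly in $\Theta$.

We write $e$ for the vector of ones, $e_i$ for the $i$-th unit vector, and $a_i$ for the $i$-th column of $A$. Also $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. The entrywise product and absolute value of vectors are $v\circ w$ and $|v|$. A norm without a subscript is the Euclidean or spectral norm. The set of positive diagonal $n\times n$ matrices is $D_+$, and $k=\min\{m,n-m\}$.

Since $G(\kappa\Theta)=G(\Theta)$ for $\kappa>0$, we measure the distance between two weight matrices by

$$\delta_p(\Theta,\overline\Theta)=\min_{\kappa>0}\left\|\left(\ln\frac{\overline\Theta_{ii}}{\kappa\Theta_{ii}}\right)_{i=1}^n\right\|_p,\qquad 1\le p\le\infty .$$

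## 2. Sensitivity of the direction to the weights

Fix $u\in\mathbb R^m$ and $\psi\in\mathbb R^n$. We study the scalar function $f$ and its logarithmic gradient $g$, defined by

$$f(\Theta)=u^TG(\Theta)\psi,\qquad g_i(\Theta)=\Theta_{ii}\,\frac{\partial f}{\partial\Theta_{ii}}(\Theta).\tag{5}$$

Let $\Omega(\Theta)$ be the difference between the largest and the smallest value of $f$ on the box

$$\{\Theta\,\mathrm{diag}(e+\xi)\ :\ \|\xi\|_\infty\le 3/16\}.$$

Our goal is to bound $g(\Theta)$ by $\Omega(\Theta)$. Replacing $A$ by $A\Theta^{1/2}$ and $\psi$ by $\Theta^{1/2}\psi$ moves the base point to $\Theta=I$ and changes neither quantity. We make this replacement throughout the section, and write $g=g(I)$ and $\Omega=\Omega(I)$.

### 2.1. Perturbation identities

For $\|\xi\|_\infty<1$, let

$$K(\xi)=A\,\mathrm{diag}(e+\xi)A^T,\qquad y(\xi)=G(\mathrm{diag}(e+\xi))\psi,\qquad \varphi(\xi)=u^Ty(\xi),$$

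$$\alpha(\xi)=\psi-A^Ty(\xi),\qquad \beta(\xi)=A^TK(\xi)^{-1}u,\qquad R(\xi)=A^TK(\xi)^{-1}A .$$

Thus $\alpha$ is the least squares residual and $\beta$ is the corresponding adjoint vector. The matrix $P=R(0)$ is an orthogonal projector.

**Lemma 1.** *Let $\|\xi\|_\infty,\|\xi'\|_\infty<1$, and let $v$ stand for either $\alpha$ or $\beta$. Then $\|R(\xi)\|\le(1-\|\xi\|_\infty)^{-1}$, and*

$$\varphi(\xi')-\varphi(\xi)=\beta(\xi')^T[(\xi'-\xi)\circ\alpha(\xi)],\tag{6}$$

$$v(\xi')=v(\xi)-R(\xi')[(\xi'-\xi)\circ v(\xi)].\tag{7}$$

**Proof.** The norm bound follows from $K(\xi)\succeq(1-\|\xi\|_\infty)AA^T$. The normal equations say that $A[(e+\xi)\circ\alpha(\xi)]=0$. Hence

$$K(\xi')(y(\xi')-y(\xi))=A[(e+\xi')\circ\alpha(\xi)]=A[(\xi'-\xi)\circ\alpha(\xi)].$$

Multiplying by $u^TK(\xi')^{-1}$ gives (6), and multiplying by $A^TK(\xi')^{-1}$ gives (7) for $\alpha$. For $\beta$, use

$$K(\xi')^{-1}=K(\xi)^{-1}-K(\xi')^{-1}A\,\mathrm{diag}(\xi'-\xi)A^TK(\xi)^{-1}.$$

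∎

Setting one of the two arguments to zero, we obtain

$$v(\xi)=v(0)-P[\xi\circ v(\xi)],\tag{8}$$

$$\varphi(\xi)-\varphi(0)=\beta(0)^T[\xi\circ\alpha(\xi)]=\alpha(0)^T[\xi\circ\beta(\xi)].\tag{9}$$

Equation (8) determines $v(\xi)$ uniquely, because $\|P\,\mathrm{diag}(\xi)\|<1$. Equation (9) shows that

$$g_i=\alpha_i(0)\beta_i(0).\tag{10}$$

We shall compare these two factors with their largest values on the smaller box $Q=[-\frac1{16},\frac1{16}]^n$. Let

$$\alpha_i^*=\max_{\xi\in Q}|\alpha_i(\xi)|,\qquad \beta_i^*=\max_{\xi\in Q}|\beta_i(\xi)| .$$

### 2.2. Splicing two perturbations

The two maxima are in general attained at different points of $Q$. We bound their product by splicing those points together.

**Lemma 2.** *For every $i$, we have $\alpha_i^*\beta_i^*\le 11\,\Omega$.*

**Proof.** We may assume $\alpha_i^*\beta_i^*>0$. Multiplying $u$ by a positive number multiplies $\beta$ and $\Omega$ by that number and leaves $\alpha$ unchanged. We may therefore also assume $\alpha_i^*=\beta_i^*$.

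Choose $\xi,\xi'\in Q$ with $|\alpha_i(\xi)|=\alpha_i^*$ and $|\beta_i(\xi')|=\beta_i^*$. In this proof, write $\alpha=\alpha(\xi)$ and $\beta=\beta(\xi')$. For each $j$ define

$$\nu_j=\min\{|\alpha_j|,|\beta_j|\},\qquad d_j=\frac{\nu_j^2}{\alpha_j\beta_j},\qquad h_j=\begin{cases}\xi_j,&\text{if }|\alpha_j|\ge|\beta_j|,\\ \xi_j',&\text{otherwise,}\end{cases}$$

with $d_j=0$ when $\nu_j=0$. Then $|d_j|\le1$, $|d_j\alpha_j|\le\nu_j$, and $|d_j\beta_j|\le\nu_j$.

If $h_j\ne\xi_j$, then $|\alpha_j|=\nu_j$. If $h_j\ne\xi'_j$, then $|\beta_j|=\nu_j$. Since $|\xi_j-\xi_j'|\le 1/8$, it follows that

$$|(h_j-\xi_j)\alpha_j|\le\nu_j/8,\qquad |(h_j-\xi_j')\beta_j|\le\nu_j/8 .$$

Put $\xi^\pm=h\pm d/8$. Then $\|\xi^\pm\|_\infty\le3/16$, and

$$\|(\xi^\pm-\xi)\circ\alpha\|\le\frac{\|\nu\|}4,\qquad \|(\xi^\pm-\xi')\circ\beta\|\le\frac{\|\nu\|}4,\qquad \|R(\xi^\pm)\|\le\frac{16}{13}.$$

By (6), and by (7) applied to $\beta$,

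$$\varphi(\xi^\pm)-\varphi(\xi)=\beta^T[(\xi^\pm-\xi)\circ\alpha]-[(\xi^\pm-\xi')\circ\beta]^TR(\xi^\pm)[(\xi^\pm-\xi)\circ\alpha].$$

The last term is at most $\|\nu\|^2/13$ in absolute value. Subtracting the two equations and using $\beta^T(d\circ\alpha)=\|\nu\|^2$, we find

$$\Omega\ge\varphi(\xi^+)-\varphi(\xi^-)\ge\Big(\frac14-\frac2{13}\Big)\|\nu\|^2\ge\frac5{52}\,\nu_i^2=\frac5{52}\,\alpha_i^*\beta_i^* .$$

∎

### 2.3. Simultaneous weighted medians

Next we construct a family of perturbations, indexed by $\omega\in[0,1]$, whose residuals average exactly to $\alpha(0)$. The contribution of the $i$-th weight to (9) changes sign once, at a threshold $t_i$. The average is preserved if each $t_i$ is a median for the absolute value of the $i$-th residual. Every residual depends on all the thresholds, so we choose them simultaneously by the following classical result.

**Lemma 3 (Poincaré and Miranda; see [10]).** *Let $H:[0,1]^n\to\mathbb R^n$ be continuous. Suppose that, for each $i$, $H_i(t)\ge0$ when $t_i=0$ and $H_i(t)\le0$ when $t_i=1$. Then $H$ has a zero.*

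**Lemma 4.** *With both sums taken over the indices for which $g_i\neq0$,*

$$\sum_i\frac{\alpha_i(0)^2\,|\beta_i(0)|}{\alpha_i^*}\le8\,\Omega,\qquad \sum_i\frac{|\alpha_i(0)|\,\beta_i(0)^2}{\beta_i^*}\le8\,\Omega .\tag{11}$$

**Proof.** Equations (8) and (9) are symmetric in $\alpha$ and $\beta$, and they are the only identities used below. It suffices to prove the first inequality.

For a sign vector $\sigma\in\{-1,1\}^n$, the map

$$v\mapsto\alpha(0)-\tfrac1{16}P(\sigma\circ|v|)$$

is a contraction of $\mathbb R^n$. Let $v^\sigma$ be its fixed point, and define $\xi^\sigma\in Q$ by $\xi^\sigma_i=\frac1{16}\sigma_i\,\mathrm{sgn}(v_i^\sigma)$. Here and below $\mathrm{sgn}(0)=1$. Then $\xi^\sigma\circ v^\sigma=\frac1{16}\sigma\circ|v^\sigma|$, so (8) gives $v^\sigma=\alpha(\xi^\sigma)$. In particular $|v_i^\sigma|\le\alpha_i^*$.

For $t\in[0,1]^n$ and $\omega\in[0,1]$, let

$$\sigma_i(\omega,t)=\mathrm{sgn}(\beta_i(0))\,\mathrm{sgn}(\omega-t_i),\qquad H_i(t)=\int_0^1\mathrm{sgn}(\omega-t_i)\,\big|v_i^{\sigma(\omega,t)}\big|\,d\omega .$$

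The integrands are uniformly bounded, and those for $t$ and $t'$ agree outside a set of measure at most $\|t-t'\|_1$. Thus $H$ is continuous. It clearly satisfies the sign conditions of Lemma 3. Fix $t$ with $H(t)=0$, and write $v(\omega)$ and $\xi(\omega)$ for the vectors belonging to $\sigma(\omega,t)$.

Integrating the fixed point equation over $\omega$ and using $H(t)=0$, we obtain $\int_0^1v(\omega)\,d\omega=\alpha(0)$. Consequently $\int_0^1|v_i(\omega)|\,d\omega\ge|\alpha_i(0)|$. An interval of length $2s$ contributes at most $2s\alpha_i^*$ to this integral. Hence, if $g_i\ne0$,

$$\begin{aligned}\int_0^1|\omega-t_i|\,|v_i(\omega)|\,d\omega&=\int_0^\infty\!\!\int_{\{\omega\in[0,1]:\,|\omega-t_i|>s\}}|v_i(\omega)|\,d\omega\,ds\\&\ge\int_0^\infty\max\{|\alpha_i(0)|-2s\alpha_i^*,\,0\}\,ds=\frac{\alpha_i(0)^2}{4\alpha_i^*}.\end{aligned}\tag{12}$$

On the other hand, (9) gives

$$\varphi(\xi(\omega))-\varphi(0)=\frac1{16}\sum_{i=1}^n|\beta_i(0)|\,\mathrm{sgn}(\omega-t_i)\,|v_i(\omega)| .$$

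Multiply by $\omega-\frac12$ and integrate. Since $H_i(t)=0$, the factor $\omega-\frac12$ may be replaced by $\omega-t_i$ in the $i$-th term. Thus

$$\int_0^1(\omega-\tfrac12)\,\varphi(\xi(\omega))\,d\omega=\frac1{16}\sum_{i=1}^n|\beta_i(0)|\int_0^1|\omega-t_i|\,|v_i(\omega)|\,d\omega .\tag{13}$$

The left side is unchanged if we subtract from $\varphi$ the midpoint of its range on $Q$. It is therefore at most $\frac\Omega2\int_0^1|\omega-\frac12|\,d\omega=\Omega/8$. Substituting (12) into (13) proves the first inequality in (11). ∎

This is where the real field is essential. Preserving the average imposes one real equation for each index, and each index supplies one real threshold.

### 2.4. The gradient inequality

**Theorem 5.** *For every real $A$ satisfying (A1), all $u\in\mathbb R^m$ and $\psi\in\mathbb R^n$, and every $\Theta\in D_+$,*

$$\|g(\Theta)\|_{3/2}\le9\,\Omega(\Theta).$$

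**Proof.** As above, assume $\Theta=I$. If $g_i\ne0$, then (10) gives

$$|g_i|^{3/2}=\left(\frac{\alpha_i(0)^2|\beta_i(0)|}{\alpha_i^*}\right)^{1/2}\left(\frac{|\alpha_i(0)|\beta_i(0)^2}{\beta_i^*}\right)^{1/2}(\alpha_i^*\beta_i^*)^{1/2}.$$

By Lemma 2, the Cauchy–Schwarz inequality, and Lemma 4,

$$\sum_i|g_i|^{3/2}\le8\sqrt{11}\;\Omega^{3/2}\le27\,\Omega^{3/2}.$$

∎

## 3. Error bounds for the modified search directions

Theorem 5 and Hölder's inequality bound $\|g\|_1$ with a factor $n^{1/3}$. We first show that $n$ may be replaced by $2k+1$ if the local oscillation is replaced by the global one,

$$\Omega_f=\sup_{D_+}f-\inf_{D_+}f .$$

**Lemma 6.** *For every $\Theta\in D_+$, we have $\|g(\Theta)\|_1\le9(2k+1)^{1/3}\,\Omega_f$.*

**Proof.** Let $\rho=\psi-\Pi(\Theta)\psi$ and $\gamma=A^T(A\Theta A^T)^{-1}u$. These are the unique vectors in $\psi+\mathrm{range}(A^T)$ and in $\mathrm{range}(A^T)$, respectively, that satisfy

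$$A\Theta\rho=0,\qquad A\Theta\gamma=u.\tag{14}$$

Undoing the scaling in (10) gives $g_i(\Theta)=\Theta_{ii}\rho_i\gamma_i$. Hence, in $\mathbb R^{2m+1}$,

$$\sum_i\Theta_{ii}\,(\rho_ia_i,\ \gamma_ia_i,\ |\rho_i\gamma_i|)=(0,\ u,\ \|g(\Theta)\|_1).$$

By Carathéodory's theorem for cones, the same equation holds with $\Theta$ replaced on the left by a nonnegative diagonal matrix $W$ whose support $S$ has at most $2m+1$ elements.

For $0<\tau<1$, the matrix $\Theta_\tau=(1-\tau)W+\tau\Theta$ lies in $D_+$ and satisfies (14) with the same $\rho$ and $\gamma$. Thus $g_i(\Theta_\tau)=(\Theta_\tau)_{ii}\rho_i\gamma_i$. Hölder's inequality on $S$ and Theorem 5 yield

$$(1-\tau)\|g(\Theta)\|_1\le\sum_{i\in S}|g_i(\Theta_\tau)|\le9(2m+1)^{1/3}\,\Omega_f .$$

Letting $\tau\to0$ proves the bound with $m$ in place of $k$.

Now let the rows of $N$ form a basis of the null space of $A$, and let $G_N$ denote the scaled pseudoinverse for $N$. The matrix $\Pi(\Theta)$ projects onto $\mathrm{range}(A^T)$ along $\mathrm{range}(\Theta^{-1}N^T)$. Therefore $I-\Pi(\Theta)=G_N(\Theta^{-1})^TN$. Choosing $v$ with $Av=u$, we have

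$$f(\Theta)=v^T\psi-(N\psi)^TG_N(\Theta^{-1})\,v .$$

Up to a constant and a sign, this is a function of the form (5) for the matrix $N$, evaluated at $\Theta^{-1}$. Inverting the weights changes only the sign of the logarithmic gradient. The first part of the proof thus gives the bound with $n-m$ in place of $k$. ∎

We can now state the main result.

**Theorem 7.** *Let $A$ be a real matrix satisfying (A1), let $\Theta,\overline\Theta\in D_+$, and put*

$$\delta=\min\{18\,\delta_3(\Theta,\overline\Theta),\ 26\,k^{1/3}\delta_\infty(\Theta,\overline\Theta)\}.$$

*Then*

$$\|G(\overline\Theta)-G(\Theta)\|\le\delta\,\Lambda_1(A),\qquad\|\Pi(\overline\Theta)-\Pi(\Theta)\|\le\delta\,\Lambda_2(A).$$

**Proof.** Fix $\kappa>0$ and let $\ell_i=\ln(\overline\Theta_{ii}/(\kappa\Theta_{ii}))$. The path $\Theta(s)=\kappa\Theta\exp(s\,\mathrm{diag}(\ell))$ joins $\kappa\Theta$ to $\overline\Theta$, so

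$$f(\overline\Theta)-f(\Theta)=\int_0^1\ell^Tg(\Theta(s))\,ds .$$

By Theorem 5 and Lemma 6,

$$|f(\overline\Theta)-f(\Theta)|\le9\,\Omega_f\,\min\{\|\ell\|_3,\ (2k+1)^{1/3}\|\ell\|_\infty\}.$$

Minimizing over $\kappa$ and using $18(2k+1)^{1/3}\le18(3k)^{1/3}\le26k^{1/3}$, we obtain the bound $\delta\,\Omega_f/2$.

If $u$ and $\psi$ are unit vectors, then $\Omega_f\le2\Lambda_1(A)$. Taking the supremum over them proves the first inequality. For the second, take $u=Av$ with $v$ and $\psi$ unit vectors. Then $f(\Theta)=v^T\Pi(\Theta)\psi$ and $\Omega_f\le2\Lambda_2(A)$. ∎

**Corollary 8.** *Under the assumptions of Theorem 7 and (A2), the modified search direction satisfies*

$$\begin{aligned}\|\Delta\overline y-\Delta y\|&\le\delta\,\Lambda_1(A)\|\psi\|,\\ \|\Delta\overline z-\Delta z\|&\le\delta\,\Lambda_2(A)\|\psi\|,\\ \|\Delta\overline x-\Delta x\|&\le\delta\,\Lambda_2(A)\|\Theta\psi\|+(\Lambda_2(A)+1)\|(\overline\Theta-\Theta)\psi\|.\end{aligned}$$

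**Proof.** By (2), $\Delta y=G(\Theta)\psi$ and $\Delta z=r_d-\Pi(\Theta)\psi$, which gives the first two bounds. Since $\Theta\Pi(\Theta)$ is symmetric, $\Delta x=(\Pi(\Theta)^T-I)\Theta\psi$. The third bound follows from

$$\Delta\overline x-\Delta x=(\Pi(\overline\Theta)-\Pi(\Theta))^T\Theta\psi+(\Pi(\overline\Theta)^T-I)(\overline\Theta-\Theta)\psi .$$

∎

For the modification in [15],

$$\delta\le18\Big(\sum_{i\in B_1}\Big|\ln\kappa-\ln\frac{\Theta_{ii}}{\hat\Theta_{ii}}\Big|^3\Big)^{1/3}.$$

This bound involves only the modified entries, and it is minimized by solving a convex problem in the single variable $\ln\kappa$. Inequality (3) remains valid, and it may be the better estimate when $\Lambda_2(A)$ is small.

## 4. Sharpness of the bounds

We now ask for which constants $C$ the inequality

$$\|G(\overline\Theta)-G(\Theta)\|\le C\,\Lambda_1(A)\,\delta_p(\Theta,\overline\Theta)\qquad\text{for all }\Theta,\overline\Theta\in D_+\tag{15}$$

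can hold. Every pair $(\Theta,\psi)$ occurs at a primal feasible iterate of some problem (1): choose $x,z>0$ with $Z^{-1}X=\Theta$, set $b=Ax$, and adjust $c$. Lower bounds for $C$ therefore apply to the direction $\Delta y$ itself.

For complex $A$, we define $G$ and $\Lambda_1$ using the conjugate transpose $A^*$. The weights remain real and positive. Over either field, Cramer's rule and the Cauchy–Binet formula give the expansion [2, 5]

$$G(\Theta)=\sum_J\pi_JG_J,\qquad \pi_J=\frac{|\det A_J|^2\prod_{i\in J}\Theta_{ii}}{\det(A\Theta A^*)},\qquad G_J\psi=(A_J^*)^{-1}\psi_J .\tag{16}$$

Here $J$ runs over the sets of $m$ columns for which $A_J$ is nonsingular, and the $\pi_J$ sum to one. Each $G_J$ is a limit of matrices $G(\Theta)$, so $\Lambda_1(A)=\max_J\|G_J\|$.

The next lemma lets us work with a single entry of $G$.

**Lemma 9.** *Suppose that (15) holds for all real (respectively, complex) $m\times n$ matrices of full row rank. Let $A$ be such a matrix, and suppose that some entry satisfies $|G_{ij}(\Theta)|\le1$ throughout $D_+$. Then*

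$$|G_{ij}(\overline\Theta)-G_{ij}(\Theta)|\le C\,\delta_p(\Theta,\overline\Theta).$$

**Proof.** For $M>1$, let $U=I+(M-1)e_ie_i^T$ and $V=I+(M-1)e_je_j^T$, of orders $m$ and $n$. The scaled pseudoinverse of $A'=U^{-1}AV^{-1}$ with weights $V^2\Theta$ is $UG(\Theta)V$. Its $(i,j)$ entry is $M^2G_{ij}(\Theta)$, and its other entries are $O(M)$ uniformly in $\Theta$. Hence $\Lambda_1(A')\le M^2+O(M)$.

Multiplying both weight matrices by $V^2$ does not change $\delta_p$. Apply (15) to $A'$, divide by $M^2$, and let $M\to\infty$. ∎

### 4.1. Real matrices

**Theorem 10.** *Let $m\ge64$ and $1\le p\le\infty$. If (15) holds for all real matrices satisfying (A1) with $m$ rows and at most $2m$ columns, then*

$$C\ge\tfrac1{16}\,m^{1/3}(2m)^{-1/p}.$$

*In particular, for $p=\infty$ the best constant over all real matrices with $m$ rows lies between $m^{1/3}/16$ and $26m^{1/3}$. For $p>3$, no constant independent of $m$ exists.*

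**Proof.** Let $w$ be the largest even integer with $w^3\le m$. Then $w\ge4$ and $w>m^{1/3}-2\ge m^{1/3}/2$. Put $h=w^2/2$.

The unknowns are $\eta_*$ and $\eta_{t,j}$, for $0\le t\le h$ and $|j|<w$. We use the conventions $\eta_{t,w}=\eta_*$ and $\eta_{t,-w}=0$. For $q>1$ and $0\le\epsilon<1$, consider minimizing

$$\begin{aligned}&\sum_{t=0}^{h-1}\sum_{|j|<w}q^t\left[(1+\epsilon)(\eta_{t,j}-\eta_{t+1,j+1})^2+(1-\epsilon)(\eta_{t,j}-\eta_{t+1,j-1})^2\right]\\&\qquad+q^h\sum_{j=-w}^{w-1}(\eta_{h,j}-\eta_{h,j+1})^2+q^{h+1}(\eta_*-1)^2 .\end{aligned}\tag{17}$$

There are $m_0=(h+1)(2w-1)+1\le w^3$ unknowns and $2h(2w-1)+2w+1\le2m_0$ squares. Add $m-m_0$ further unknowns, each appearing only through its own square with weight one.

The objective now has the form $\|\Theta^{1/2}(e_n-A^Ty)\|^2$, where $m<n\le2m$ and the square containing the constant $1$ is numbered last. The matrix $A$ is the incidence matrix of a connected graph with the row of the node of value zero deleted, so it has full row rank. For any positive weights, truncating all unknowns to $[0,1]$ does not increase the objective. The unique minimizer therefore has $0\le\eta_{0,0}\le1$. As $\eta_{0,0}$ is an entry of $G(\Theta)$, Lemma 9 applies to it.

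Divide each normal equation of (17) by the largest power of $q$ that it contains, and let $q\to\infty$. The limiting equations are

$$\eta_*=1,\qquad 2\eta_{h,j}=\eta_{h,j+1}+\eta_{h,j-1},\qquad \eta_{t,j}=\tfrac{1+\epsilon}2\,\eta_{t+1,j+1}+\tfrac{1-\epsilon}2\,\eta_{t+1,j-1}\quad(t<h).$$

They have a unique solution, to which the minimizers converge. It satisfies $\eta_{h,j}=(j+w)/(2w)$.

Let $S_t$ be a random walk from $0$ with steps $\pm1$ of mean $\epsilon$. Let $T$ be the smaller of $h$ and the first time at which $|S_t|=w$. The recursion and Wald's identity give

$$\lim_{q\to\infty}\eta_{0,0}=\mathbb E_\epsilon\,\frac{S_T+w}{2w}=\frac12+\frac{\epsilon\,\mathbb E_\epsilon T}{2w}.$$

For each $q$, the weight matrices for $\epsilon$ and for $0$ are at distance $\delta_p\le n^{1/p}\,\mathrm{artanh}\,\epsilon$. Lemma 9 thus yields

$$\frac{\epsilon\,\mathbb E_\epsilon T}{2w}\le C(2m)^{1/p}\,\mathrm{artanh}\,\epsilon .$$

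The expectation is a polynomial in $\epsilon$, so we may divide by $\epsilon$ and let $\epsilon\to0$. For $\epsilon=0$, Kolmogorov's maximal inequality shows that the walk reaches $\pm w$ by time $h$ with probability at most $h/w^2=1/2$. Hence $\mathbb E_0T\ge h/2=w^2/4$, and

$$C(2m)^{1/p}\ge w/8\ge m^{1/3}/16 .$$

The upper bound for $p=\infty$ is Theorem 7. ∎

### 4.2. Complex matrices

**Theorem 11.** *Let $m\ge2$ and $p=\infty$. The best constant in (15) over all complex matrices satisfying (A1) with $m$ rows lies between $m^{1/2}/3$ and $m^{1/2}$.*

**Proof.** Consider the path $\Theta(s)$ from the proof of Theorem 7. Regard $J$ as random with the distribution $\pi$ in (16), and let $\ell(J)=\sum_{i\in J}\ell_i$. Differentiating (16) gives

$$\frac d{ds}G(\Theta(s))=\mathbb E\big[(\ell(J)-\mathbb E\,\ell(J))\,G_J\big].$$

The norm of this matrix is at most $\Lambda_1(A)\,(\mathrm{Var}\,\ell(J))^{1/2}$. Let $L=\mathrm{diag}(\ell)$, and let $P_s$ be the orthogonal projector onto the range of $\Theta(s)^{1/2}A^*$. Then

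$$\mathrm{Var}\,\ell(J)=\frac{d^2}{ds^2}\ln\det(A\Theta(s)A^*)=\mathrm{tr}(P_sL^2)-\mathrm{tr}\big((P_sLP_s)^2\big)\le m\|\ell\|_\infty^2 .$$

Integrating over $s$ and minimizing over $\kappa$ proves the upper bound.

For the lower bound, let $h=m-1$ and $\lambda=\cos\vartheta+\mathrm i\sin\vartheta$, where $\vartheta=\arcsin h^{-1/2}$. Minimize

$$\sum_{t=0}^{h-1}q^t\left[(1+\epsilon)|\eta_t-\lambda\eta_{t+1}|^2+(1-\epsilon)|\eta_t-\overline\lambda\eta_{t+1}|^2\right]+q^h|\eta_h-1|^2$$

over $\eta_0,\dots,\eta_h\in\mathbb C$. The coefficient matrix has full rank. Projection onto the unit disc is nonexpansive and commutes with rotations, so the minimizer has $|\eta_0|\le1$ for all positive weights. Thus Lemma 9 applies to $\eta_0$.

As $q\to\infty$, the normal equations become $\eta_h=1$ and $\eta_t=(\cos\vartheta+\mathrm i\epsilon\sin\vartheta)\eta_{t+1}$. Hence $\eta_0\to(\cos\vartheta+\mathrm i\epsilon\sin\vartheta)^h$. Differentiating at $\epsilon=0$, as in the proof of Theorem 10, we obtain

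$$C\ge h\sin\vartheta\cos^{h-1}\vartheta=\sqrt{h(1-1/h)^{h-1}}\ge\sqrt{h/3}\ge\sqrt m/3,$$

where a zeroth power is read as one when $h=1$. ∎

### 4.3. Matrices in general position

The matrices in Theorem 10 have many vanishing minors, and this is necessary. The identity behind the next result is a form of the volume sampling formula of Dereziński and Warmuth [4].

**Proposition 12.** *If $A$ is real and all its $m\times m$ minors are nonzero, then (15) holds with $p=\infty$ and $C=1$.*

**Proof.** Let $u$ and $\psi$ be unit vectors, and put $f_J=u^TG_J\psi$, so that $|f_J|\le\Lambda_1(A)$. Scale to $\Theta=I$ as in § 2, which leaves each $f_J$ unchanged. Write $\alpha=\alpha(0)$, $\beta=\beta(0)$, and $f=f(I)$, and let $\tilde A=A+t\,u\alpha^T$. Since $A\alpha=0$,

$$\det(\tilde A\tilde A^T)=\det(AA^T)\,(1+t^2\|\alpha\|^2\|\beta\|^2).$$

Every $A_J$ is nonsingular, and

$$\det\tilde A_J=\det A_J\,(1+t\,\alpha_J^TA_J^{-1}u)=\det A_J\,(1+t(f_J-f)).$$

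Comparing the coefficients of $t^2$ in the Cauchy–Binet formula gives

$$\|\alpha\|^2\|\beta\|^2=\sum_J\pi_J(f_J-f)^2 .$$

By (16), the right side is the variance of $f_J$, so it is at most $\max_Jf_J^2$. Equation (10) now gives $\|g\|_1\le\|\alpha\|\,\|\beta\|\le\max_J|f_J|$. Integrating as in the proof of Theorem 7 completes the argument. ∎

## 5. Conclusion

We have determined, up to an absolute constant, the worst-case error in the modified direction $\Delta\overline y$ at a primal feasible iterate, relative to the Stewart–Todd bound on the direction itself. For real constraint matrices, an error in the logarithms of the weights is amplified by at most an absolute constant when it is measured in the $\ell_3$ norm, and by a factor of order $m^{1/3}$ when it is measured in the maximum norm. Neither exponent can be improved. The corresponding factor has order $m^{1/2}$ for complex matrices and is at most one for real matrices in general position.

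These results concern a single direction computed in exact arithmetic, and they do not bound the number of interior point or conjugate gradient iterations. We have not tried to optimize the constants 18 and 26.

## References

[1] K. M. Anstreicher. Linear programming in $O([n^3/\ln n]L)$ operations. *SIAM Journal on Optimization*, 9(4):803–812, 1999.

[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and Its Applications*, 139:165–170, 1990.

[3] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021. Also ECCC Report TR21-083.

[4] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1705.06908.

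[5] I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy*, 12:54–60, 1974.

[6] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[7] A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM Journal on Matrix Analysis and Applications*, 17:763–788, 1996.

[8] S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.

[9] N. K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[10] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104:545–550, 1997.

[11] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[12] D. P. O'Leary. On bounds for scaled projections and pseudoinverses. *Linear Algebra and Its Applications*, 132:115–117, 1990.

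[13] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and Its Applications*, 112:189–193, 1989.

[14] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38:1006–1018, 1990.

[15] W. Wang. Final iterations in interior point methods — preconditioned conjugate gradients and modified search directions. Manuscript, August 1996.

[16] M. Wei. Equivalent formulae for the supremum and stability of weighted pseudoinverses. *Mathematics of Computation*, 66:1487–1508, 1997.
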